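\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\wh}{\widehat}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of Adaptive Bootstrap Consistency\\ in Quantile Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test for mediation faces a null hypothesis on which the estimated indirect effect changes both its rate of convergence and its limiting law. For the quantile natural indirect effect, Chen et al.\ (2024) proposed an adaptive bootstrap, and their main theorem asserts its consistency at fixed parameters and along local alternatives. We give a short, self-contained proof. An exact factorization of the effect disposes of the singular point without a second-order expansion. A single linearization of the likelihood maximizer then handles the local alternative, the sample and the bootstrap sample together. No limit theorem for likelihood estimators or for their bootstrap versions is invoked, and no convergence of bootstrap moments is needed. The proof covers null and non-null parameters, and both joint and two-stage estimation. We also show that the resampled coefficients in the statistic must be centred.
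\end{abstract}

\noindent\emph{Some key words:} Adaptive bootstrap; composite null hypothesis; Gaussian copula; local alternative; quantile mediation effect.

\section{Introduction}\label{sec:intro}

Mediation analysis asks how much of the effect of an exposure on an outcome passes through a third variable. In a linear structural equation model (SEM) the answer is a product $\alpha\beta$ of two path coefficients. Its gradient vanishes at $\alpha=\beta=0$, and the ordinary bootstrap fails there. Building on the pretest approach of McKeague \& Qian (2015), He et al.\ (2024) repaired this failure with an adaptive bootstrap (AB). Chen et al.\ (2024) carried the method over to quantile effects in the generalized SEM of Hao et al.\ (2023). Their main result, Theorem~3, is the consistency of the AB statistic. It rests on their Theorems~1 and~2, which identify the effect and give the limiting law of its estimator.

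Three difficulties appear to make this result harder than its linear counterpart. First, the effect is a nonlinear function of the path coefficients and the margins, which suggests a second-order expansion at the singular point. Second, the estimator has no closed form, and its law is needed at a fixed parameter, along local alternatives and under resampling. The usual tools for these tasks are M-estimation theory, local asymptotic normality with Le Cam's third lemma (van der Vaart, 1998), and bootstrap theory for M-estimators (Arcones \& Gin\'e, 1992; Cheng \& Huang, 2010). Third, the pretest divides by bootstrap standard deviations, whose consistency is a separate problem of uniform integrability (Kato, 2011).

In this paper we remove each difficulty. The effect is exactly $\alpha\beta$ times a continuous function, so Slutsky's lemma suffices at the singular point. The local parameter, the estimator and its bootstrap version maximize the same criterion under three different measures. All three measures obey one bound, so one expansion serves for all, and the required limits follow by subtraction. Finally, the pretest needs the bootstrap standard deviations only to stay away from zero, which weak convergence already ensures.

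The ingredients have a history. The split into two cases by the pretest and the limiting polynomial are those of He et al.\ (2024) and Chen et al.\ (2024). The factorization is an instance of Hadamard's lemma. Our weighted remainder follows Pollard (1985), and we complete the square as in van der Vaart (1998, Theorem~5.23). Bootstrapping a functional by linearizing it goes back to Bickel \& Freedman (1981). The contribution here is their assembly into one short argument. We have not seen the supplement containing the proofs of Chen et al.\ (2024), so our comparison is with the route indicated in their main text and with the standard tools above. None of their results is assumed.

Section~\ref{sec:effect} describes the model and factorizes the effect. Section~\ref{sec:ab} states the limit theorems, numbered as in Chen et al.\ (2024), and Section~\ref{sec:end} concludes. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:ifm} extends them to two-stage estimation.

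\section{Quantile Mediation Effect}\label{sec:effect}

Let $S$, $M$ and $Y$ be the exposure, mediator and outcome, and $X$ the confounders. In the generalized SEM, each of $S,M,Y$ follows, given $X$, a generalized linear model with coefficients $\zeta_j$ and dispersion $\phi_j$ $(j=S,M,Y)$. We collect these parameters in $\xi$. The normal scores $N_S=\Phi^{-1}\{F_{S\mid X}(S\mid X)\}$, and likewise $N_M$ and $N_Y$, satisfy
\begin{equation}\label{eq:sem}
N_S=\varepsilon_S,\qquad \delta_MN_M=\alpha N_S+\varepsilon_M,\qquad
\delta_YN_Y=\gamma N_S+\beta\delta_MN_M+\varepsilon_Y .
\end{equation}
The errors are independent standard normal variables, independent of $X$, and
\[
\eta=\alpha\beta+\gamma,\qquad \delta_M=(1+\alpha^2)^{1/2},\qquad \delta_Y=(1+\beta^2+\eta^2)^{1/2}.
\]
Thus the margins are joined by a Gaussian copula, whose correlation matrix we call $R$. Write $\rho=(\alpha,\beta,\gamma)$ and $\theta=(\rho,\xi)$. The smooth map $\rho\mapsto R$ is a homeomorphism onto the positive definite correlation matrices; its inverse is read from the slopes and residual variances in \eqref{eq:sem}.

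The margins are continuous, which we take in the following sense. Each is supported on a fixed open interval, where its density is positive and its distribution function is continuously differentiable jointly in the argument and $\xi$. This makes explicit the smoothness used by Chen et al.\ (2024), who differentiate the effect and divide by the outcome density.

\subsection{Definition of the Indirect Effect}

Fix $\tau\in(0,1)$, a confounder value $x$, and levels $s,s'$ in the interval supporting $S$. With potential values $M(s)$ and $Y(s,m)$, and with $Q$ denoting a quantile function, the quantile natural indirect effect is
\[
\mathrm{qNIE}_\tau(s,s';x)=Q_{Y(s',M(s'))\mid X}(\tau\mid x)-Q_{Y(s',M(s))\mid X}(\tau\mid x).
\]
We abbreviate its value under the parameter $\theta$ to $g(\theta)$.

\subsection{Identifiability}

\begin{condition}[Stable unit treatment values]\label{c1}
$M=M(S)$ and $Y=Y(S,M(S))$.
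\end{condition}

\begin{condition}[Sequential ignorability]\label{c2}
For all $s,s',m,x$: (i) $\{Y(s',m),M(s)\}\indep S\mid X=x$; (ii) $Y(s',m)\indep M(s)\mid \{S=s,X=x\}$.
\end{condition}

Conditional laws at individual levels are the versions given by \eqref{eq:sem}. Put $z_s=\Phi^{-1}\{F_{S\mid X}(s\mid x)\}$ and
\[
H_\theta(v)=Q_{Y\mid X}\{\Phi(v)\mid x\},\qquad
a=\frac{\eta z_{s'}+(1+\beta^2)^{1/2}\Phi^{-1}(\tau)}{\delta_Y},\qquad
d=\frac{z_{s'}-z_s}{\delta_Y}.
\]
By the implicit function theorem, $H_\theta(v)$ is continuously differentiable in $(\theta,v)$. Its derivative in $v$ is $H'_\theta(v)=\Phi'(v)/f_{Y\mid X}\{H_\theta(v)\mid x\}>0$.

\begin{theorem}\label{t1}
Under Conditions~\ref{c1} and~\ref{c2},
\begin{equation}\label{eq:factor}
g(\theta)=H_\theta(a)-H_\theta(a-\alpha\beta d)=\alpha\beta K(\theta),\qquad
K(\theta)=d\int_0^1H'_\theta(a-t\alpha\beta d)\,\mathrm{d}t .
\end{equation}
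The function $g$ is continuously differentiable and $K$ is continuous. If $s\ne s'$, then $K$ never vanishes, and $\nabla_\rho g\ne0$ whenever $(\alpha,\beta)\ne(0,0)$.
\end{theorem}

\subsection{Estimation}

Let $\ell_\theta$ be the conditional log density of $(S,M,Y)$ given $X$. Let $\Pn$ be the empirical measure of $n$ independent observations, and write $\mu f=\int f\,\mathrm{d}\mu$ for any measure $\mu$. The maximum likelihood estimator $\wh\theta$ is a measurable maximizer of $\Pn\ell_\theta$ over the parameter space $\Theta$, and the effect is estimated by $g(\wh\theta)$. The same calculation with the empirical measure $\Pn^*$ of $n$ draws from $\Pn$ gives $\wh\theta^*$.

For computation, Chen et al.\ (2024) follow Joe (2005), fitting the margins first and then maximizing over $\rho$; here $\Theta$ is a product set. All results below hold for this two-stage estimator as well.

\section{Adaptive Bootstrap Test}\label{sec:ab}

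\subsection{Formulation}

Let $\theta_0=(\rho_0,\xi_0)$ be the target parameter, with $\rho_0=(\alpha_S,\beta_M,\gamma_S)$. In the local model the sample is generated at
\begin{equation}\label{eq:local}
\theta_n=\theta_0+n^{-1/2}h,\qquad h=(b_\alpha,b_\beta,0,\ldots,0)\T,
\end{equation}
where $b_\alpha,b_\beta$ are any real numbers and the law of $X$ is fixed. Let $P$ and $P_n$ be the laws of one observation under $\theta_0$ and $\theta_n$, and let $\|\cdot\|$ be the norm of $L^2(P)$.

\begin{condition}\label{c3}
The set $\Theta$ is compact and $\theta_0$ is an interior point. (i) Almost surely $\ell_\theta$ is continuous on $\Theta$, and $P\sup_\Theta|\ell_\theta|<\infty$. (ii) On a ball $B\subset\Theta$ centred at $\theta_0$, $\ell_\theta$ is almost surely continuously differentiable, and $P\sup_B|\nabla\ell_\theta|^2<\infty$. (iii) For a nonsingular symmetric matrix $V$,
\[
P(\ell_{\theta_0+t}-\ell_{\theta_0})=-\tfrac12t\T Vt+o(|t|^2)\qquad(t\to0).
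\]
\end{condition}

\begin{remark}
This is Condition~3 of Chen et al.\ (2024), with two points of interpretation. They call $\Theta$ both open and compact, which we read as above. They ask for a nonsingular expected Hessian, which we read as the Hessian of the expected log likelihood. That is its form in Theorem~5.23 of van der Vaart (1998), the book they cite for the condition, and the two forms agree whenever $\nabla^2\ell_\theta$ has an integrable envelope near $\theta_0$. We do not use their moments of order $2+\epsilon$, or second derivatives of $\ell_\theta$ itself.
\end{remark}

Define a rate $c_n$ and a polynomial $\pi$ by
\[
\begin{array}{lll}
c_n=n^{1/2},&\pi(u)=\nabla g(\theta_0)\T u,&\text{if }(\alpha_S,\beta_M)\ne(0,0),\\[3pt]
c_n=n,&\pi(u)=K(\theta_0)(u_1u_2+b_\beta u_1+b_\alpha u_2),&\text{if }(\alpha_S,\beta_M)=(0,0).
\end{array}
\]

\begin{theorem}\label{t2}
Under Conditions~\ref{c1}--\ref{c3} and model \eqref{eq:local}, $Z_n=n^{1/2}(\wh\theta-\theta_n)$ converges in distribution to a vector $Z\sim\mathcal N(0,\Sigma)$, and $c_n\{g(\wh\theta)-g(\theta_n)\}$ converges in distribution to $\pi(Z)$.
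\end{theorem}

Under the null hypothesis $\alpha_S\beta_M=0$, equation \eqref{eq:factor} gives $\nabla g(\theta_0)\T Z=K(\theta_0)(\beta_MZ_1+\alpha_SZ_2)$ and $K(\theta_0)=dH'_{\theta_0}(a)$. The factor $H'_{\theta_0}(a)$ is the $\eta_\tau(x)$ of Chen et al.\ (2024), so both of their limits are recovered.

\subsection{Consistency of the adaptive bootstrap}

Let $\wh\sigma_\alpha$ be consistent for $\Sigma_{11}^{1/2}$. Let $\wh\sigma^*_\alpha$ be the bootstrap standard deviation of $n^{1/2}\wh\alpha^*$, either exact or computed from two or more replicates. Put $T_\alpha=n^{1/2}\wh\alpha/\wh\sigma_\alpha$ and $T^*_\alpha=n^{1/2}\wh\alpha^*/\wh\sigma^*_\alpha$, and define $T_\beta,T^*_\beta$ in the same way. The pretest indicator is
\[
I^*=I\{\max(|T_\alpha|,|T_\alpha^*|,|T_\beta|,|T_\beta^*|)\le\lambda_n\}.
\]
With $Z_n^*=n^{1/2}(\wh\theta^*-\wh\theta)$ and $\kappa(\theta)=dH'_\theta[\{\gamma z_{s'}+\Phi^{-1}(\tau)\}/\delta_Y]$, the AB statistic is
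\begin{equation}\label{eq:U}
U^*_\tau=\{g(\wh\theta^*)-g(\wh\theta)\}(1-I^*)
+n^{-1}\kappa(\wh\theta^*)(Z^*_{n1}Z^*_{n2}+b_\beta Z^*_{n1}+b_\alpha Z^*_{n2})I^* .
\end{equation}
Write $\pr^*$ for probability given the data.

\begin{theorem}\label{t3}
Assume Conditions~\ref{c1}--\ref{c3} and model \eqref{eq:local}, with any $(\alpha_S,\beta_M)$. If $\lambda_n\to\infty$ and $\lambda_n=o(n^{1/2})$, then, in probability,
\[
\sup_{t\in\mathbb R}\Big|\pr^*(c_nU^*_\tau\le t)-\pr\big[c_n\{g(\wh\theta)-g(\theta_n)\}\le t\big]\Big|\to0 .
\]
\end{theorem}

Chen et al.\ (2024) introduce $Z^*_{n1},Z^*_{n2}$ as the usual bootstrap counterparts of $Z_1,Z_2$, but then write them as $n^{1/2}\wh\alpha^*,n^{1/2}\wh\beta^*$. We have used the centred counterparts, as do He et al.\ (2024). The next result shows that the theorem must be read this way.

\begin{proposition}\label{p1}
In the setting of Theorem~\ref{t3}, let $s\ne s'$ and $\alpha_S=\beta_M=b_\alpha=b_\beta=0$. The conclusion fails if $Z^*_{n1},Z^*_{n2}$ in \eqref{eq:U} are replaced by $n^{1/2}\wh\alpha^*,n^{1/2}\wh\beta^*$.
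\end{proposition}

\section{Concluding Remarks}\label{sec:end}

The adaptive bootstrap is consistent because the estimation error and the AB statistic are, after scaling and up to negligible terms, the same polynomial in $Z_n$ and $Z_n^*$. Quantiles enter only through Theorem~\ref{t1}. The argument therefore applies to any other effect of the form $\alpha\beta K(\theta)$ with the properties listed there.

As in the original statement, Theorem~\ref{t3} uses the same $(b_\alpha,b_\beta)$ in the statistic and in the law of the data. It does not assert that the test computed with $b_\alpha=b_\beta=0$ controls size uniformly over the composite null.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The factorization}

\begin{proof}[Proof of Theorem~\ref{t1}]
Work given $X=x$. By Condition~\ref{c2}(i), conditioning on $S=s$ does not change the joint law of $Y(s',m)$ and $M(s)$, so by (ii) they are independent. Conditions~\ref{c1} and~\ref{c2} also identify their laws with those of $Y$ given $(S,M)=(s',m)$ and of $M$ given $S=s$. This is the argument for the mediation formula (Imai et al., 2010). By \eqref{eq:sem}, $Y(s',M(s))$ therefore has the law of
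\[
H_\theta\{(\gamma z_{s'}+\alpha\beta z_s+\beta\varepsilon_M+\varepsilon_Y)/\delta_Y\}.
\]
Since $H_\theta$ is increasing, the $\tau$th quantile is $H_\theta(a-\alpha\beta d)$. Replacing $s$ by $s'$ gives $H_\theta(a)$. The fundamental theorem of calculus yields \eqref{eq:factor}, and the smoothness claims follow.

If $s\ne s'$, then $d\ne0$, so $K\ne0$. If $\beta\ne0$, move $\rho$ in the direction $(1,0,-\beta)$. This fixes $\beta$ and $\eta$, hence $a$ and $d$, and the derivative of $g$ is $\beta dH'_\theta(a-\alpha\beta d)\ne0$. If $\beta=0\ne\alpha$, then $\partial g/\partial\beta=\alpha K(\theta)\ne0$.
\end{proof}

\subsection{One expansion for three measures}

In this subsection $h$ may be any vector whose $\xi$-part is zero. Let
\[
(\mu_n,\vartheta_n)\ \text{ be any one of }\ (P_n,\theta_n),\ (\Pn,\wh\theta),\ (\Pn^*,\wh\theta^*),
\qquad \nu_n=n^{1/2}(\mu_n-P).
\]
The symbols $\pr$, $o_P$ and $O_P$ refer to the joint law of the data, drawn from $P_n$, and the resampling. We write $\pr_0$ and $\E_0$ when the data are drawn from $P$, and $C$ for constants independent of $n$. Call $\{f_u:u\in\mathbb R^k,|u|\le r\}$ an \emph{$L$-Lipschitz family} if $f_0=0$ and $|f_u-f_v|\le L|u-v|$, where $L$ and the $f_u$ are functions of one observation and $k$ is fixed.

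\begin{lemma}\label{l1}
For any sequence of $L_n$-Lipschitz families $\{f_{n,u}:|u|\le r_n\}$,
\[
\sup_u\frac{|\nu_nf_{n,u}|}{1+|u|^2}=O_P(\|L_n\|).
\]
In particular, taking $f_{n,u}=uf_n$ for $u\in[-1,1]$ gives $\nu_nf_n=O_P(\|f_n\|)$.
\end{lemma}

\begin{proof}
The laws $P_n$ and $P$ differ only in their copula matrices $R_n$ and $R_0$. The eigenvalues $e_j$ of $R_0^{-1/2}(R_n-R_0)R_0^{-1/2}$ are $O(n^{-1/2})$. For large $n$, a Gaussian integral shows that $\Lambda_n=\mathrm{d}P_n/\mathrm{d}P$ satisfies
\[
1+\|\Lambda_n-1\|^2=\|\Lambda_n\|^2=\prod_{j=1}^3(1-e_j^2)^{-1/2}\le1+C/n .
\]
By the Cauchy--Schwarz inequality, for any $f\in L^2(P)$ and any event $A$,
\begin{equation}\label{eq:cs}
n^{1/2}|(P_n-P)f|\le C\|f\|,\qquad \pr(A)\le\|\Lambda_n\|^n\pr_0(A)^{1/2}\le C\,\pr_0(A)^{1/2}.
\end{equation}
The first bound proves the lemma for $P_n$. The second lets us treat $\Pn$ and $\Pn^*$ under $\pr_0$.

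Let $\wh\mu$ be the empirical measure of independent draws $W_1,\ldots,W_n$ from any law $\mu$. Every $L$-Lipschitz family satisfies the classical chaining bound
\begin{equation}\label{eq:max}
\E\sup_{|u|\le r}n^{1/2}|(\wh\mu-\mu)f_u|\le Cr(\mu L^2)^{1/2},
\end{equation}
with $C$ depending only on $k$ (van der Vaart, 1998, Example~19.7 and Corollary~19.35). We recall the proof. Symmetrization bounds the left side by $2\E\sup_u|G_u|$, where $G_u=n^{-1/2}\sum_i\pm f_u(W_i)$ has independent random signs. Given the sample, $G_u-G_v$ is sub-Gaussian with scale $|u-v|(\wh\mu L^2)^{1/2}$. Telescope $G_u$ along nearest points in $2^{-j}r$-nets of size at most $(3\cdot2^j)^k$, starting from $\{0\}$. The largest increment at step $j\ge1$ has conditional mean at most $Cj^{1/2}2^{-j}r(\wh\mu L^2)^{1/2}$. Summation and Jensen's inequality give \eqref{eq:max}.

If $j\ge0$ is the least integer with $|u|\le2^j$, then $1+|u|^2\ge4^{j-1}$. Hence, whatever the radius of the family,
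\[
\E\sup_u\frac{n^{1/2}|(\wh\mu-\mu)f_u|}{1+|u|^2}\le\sum_{j\ge0}4^{1-j}C2^j(\mu L^2)^{1/2}=8C(\mu L^2)^{1/2}.
\]
Taking $\mu=P$ proves the lemma for $\Pn$. For $\Pn^*$, add the same bound with $\mu=\Pn$, applied given the data, and use $\E_0(\Pn L_n^2)^{1/2}\le\|L_n\|$.
\end{proof}

\begin{lemma}\label{l2}
There is a vector function $\psi\in L^2(P)$, the same for all three pairs and all $h$, such that
\[
n^{1/2}(\vartheta_n-\theta_0)=\nu_n\psi+o_P(1).
\]
\end{lemma}

\begin{proof}
\emph{Consistency.} By Jensen's inequality $\theta_0$ maximizes $P\ell_\theta$, so $V$ is positive definite, and any other maximizer gives the same law. Its conditional means then give $X\T\zeta_j=X\T\zeta_{j0}$ almost surely. This forces $\zeta_j=\zeta_{j0}$, since otherwise $P\ell_\theta$ would be constant along a line through $\theta_0$. The conditional variances determine $\phi_j$, and $R$ determines $\rho$. Thus the maximizer is unique.

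For the first pair, $\theta_n\to\theta_0$, and $\theta_n$ maximizes $P_n(\ell_\theta-\ell_{\theta_0})$ over $B$ by Jensen's inequality. For the other two we use Wald's argument. Lemma~\ref{l1} gives $\mu_nf=Pf+o_P(1)$ for bounded $f$. This extends to integrable $f$ by truncation, using $\E_0\mu_n|f|=P|f|$ and \eqref{eq:cs}. By Condition~\ref{c3}(i) and dominated convergence, for each $\epsilon>0$ finitely many neighbourhoods with $P(\sup\ell_\theta-\inf\ell_\theta)<\epsilon$ cover $\Theta$. Taking these suprema and infima for $f$ gives $\sup_\Theta|(\mu_n-P)\ell_\theta|=o_P(1)$. Hence $\vartheta_n=\theta_0+o_P(1)$.

\emph{Expansion.} Choose $\epsilon_n\to0$ so slowly that $n^{1/2}\epsilon_n\to\infty$ and $\pr(|\vartheta_n-\theta_0|>\epsilon_n)\to0$. Put $\dot\ell=\nabla\ell_{\theta_0}$. The functions
\[
f_{n,u}=n^{1/2}(\ell_{\theta_0+n^{-1/2}u}-\ell_{\theta_0})-u\T\dot\ell,\qquad |u|\le n^{1/2}\epsilon_n,
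\]
form an $L_n$-Lipschitz family with $L_n=\sup_{|\theta-\theta_0|\le\epsilon_n}|\nabla\ell_\theta-\dot\ell|$, and $\|L_n\|\to0$ by dominated convergence. Since $\mu_n=P+n^{-1/2}\nu_n$, Condition~\ref{c3}(iii) and Lemma~\ref{l1} give, uniformly in these $u$,
\begin{equation}\label{eq:quad}
n\mu_n(\ell_{\theta_0+n^{-1/2}u}-\ell_{\theta_0})=u\T\nu_n\dot\ell-\tfrac12u\T Vu+o_P(1)(1+|u|^2).
\end{equation}
Set $\psi=V^{-1}\dot\ell$, $u_n=n^{1/2}(\vartheta_n-\theta_0)$ and $v_n=\nu_n\psi=O_P(1)$. With probability tending to one, both points lie in the range of \eqref{eq:quad}, and its left side is at least as large at $u_n$ as at $v_n$. Subtracting,
\[
\tfrac12(u_n-v_n)\T V(u_n-v_n)\le o_P(1)(1+|u_n|^2+|v_n|^2)\le o_P(1)(1+|u_n-v_n|^2).
\]
As $V$ is positive definite, $u_n-v_n=o_P(1)$.
\end{proof}

Say that $A_n^*$ converges \emph{conditionally} to $A$ if $\E^*f(A^*_n)\to\E f(A)$ in probability for every bounded continuous $f$. This implies ordinary convergence in distribution and is preserved by continuous maps. It is also preserved by adding a term $r_n=o_P(1)$, because $\pr^*(|r_n|>\epsilon)$ has mean tending to zero.

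\begin{lemma}\label{l3}
Let $\Sigma$ be the covariance of $\psi$ under $P$, and $Z\sim\mathcal N(0,\Sigma)$. Then
\textup{(i)} $Z_n$ converges in distribution, and $Z^*_n$ converges conditionally, to $Z$;
\textup{(ii)} $w\T\Sigma w>0$ whenever the $\rho$-part of $w$ is nonzero;
\textup{(iii)} $1/\wh\sigma^*_\alpha$ and $1/\wh\sigma^*_\beta$ are $O_P(1)$.
\end{lemma}

\begin{proof}
(i) Put $\psi_n=\psi I(|\psi|\le n^{1/4})$. Since $\|\psi_n-\psi\|\to0$, Lemma~\ref{l1} lets us replace $\psi$ by $\psi_n$ in Lemma~\ref{l2}. Subtracting the expansions for consecutive pairs gives
\[
Z_n=n^{1/2}(\Pn-P_n)\psi_n+o_P(1),\qquad Z_n^*=n^{1/2}(\Pn^*-\Pn)\psi_n+o_P(1).
\]
The leading terms are sums of centred variables bounded by $2n^{-1/4}$, which are independent in the first case and conditionally independent in the second. By Lemma~\ref{l1}, $(\mu_n-P)\psi_n$ and $(\mu_n-P)\psi_n\psi_n\T$ are $O_P(n^{-1/4})$. So the covariance of $\psi_n$ tends to $\Sigma$ under $P_n$, and does so in probability under $\Pn$. The Lindeberg--Feller theorem gives (i), in the second case along subsequences on which the covariance converges almost surely.

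(ii) We argue as for the Cram\'er--Rao bound. If $w\T\Sigma w=0$, then $w\T\psi$ is almost surely constant, so $(P_n-P)w\T\psi=0$. Lemma~\ref{l2} for $(P_n,\theta_n)$ gives $w\T h=0$. The $\rho$-part of $h$ is arbitrary, so that of $w$ vanishes.

(iii) Let $\Delta$ be the difference between two replicates of $n^{1/2}\wh\alpha^*$. Then $2(\wh\sigma_\alpha^*)^2$ is the average of $\Delta^2$ over pairs of distinct replicates, or its conditional mean in the exact case. If $\wh\sigma^*_\alpha\le\epsilon$, Markov's inequality shows that $|\Delta|\le2\epsilon$ has frequency, or conditional probability, at least $1/2$. Therefore
\[
\pr(\wh\sigma^*_\alpha\le\epsilon)\le2\,\pr(|\Delta|\le2\epsilon).
\]
By (i), $\Delta$ converges in distribution to $\mathcal N(0,2\Sigma_{11})$, and $\Sigma_{11}>0$ by (ii). Let $n\to\infty$ and then $\epsilon\to0$. The same argument applies to $\beta$.
\end{proof}

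\subsection{The main theorem}

\begin{proof}[Proof of Theorems~\ref{t2} and~\ref{t3}]
If $s=s'$, then $g$, $\pi$ and $U^*_\tau$ vanish identically, so suppose $s\ne s'$. We show that
\begin{equation}\label{eq:same}
c_n\{g(\wh\theta)-g(\theta_n)\}=\pi(Z_n)+o_P(1),\qquad c_nU^*_\tau=\pi(Z^*_n)+o_P(1).
\end{equation}

\emph{Case $(\alpha_S,\beta_M)\ne(0,0)$.} At least one of $n^{-1/2}|T_\alpha|$ and $n^{-1/2}|T_\beta|$ has a positive limit in probability, whereas $n^{-1/2}\lambda_n\to0$. So $\pr(I^*=0)\to1$, and \eqref{eq:same} follows from the mean value theorem and the continuity of $\nabla g$. By Theorem~\ref{t1} and Lemma~\ref{l3}(ii), $\pi(Z)$ is a nondegenerate normal variable.

\emph{Case $(\alpha_S,\beta_M)=(0,0)$.} By Lemma~\ref{l3}, all four pretest statistics are $O_P(1)$, whereas $\lambda_n\to\infty$. So $\pr(I^*=1)\to1$. The function $\kappa$ is continuous and here $\kappa(\theta_0)=K(\theta_0)$, which gives the second half of \eqref{eq:same}. The first half follows from \eqref{eq:factor}:
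\[
n\{g(\wh\theta)-g(\theta_n)\}=(b_\alpha+Z_{n1})(b_\beta+Z_{n2})K(\wh\theta)-b_\alpha b_\beta K(\theta_n)=\pi(Z_n)+o_P(1).
\]
Since $K(\theta_0)\ne0$ and $(Z_1,Z_2)$ has a density by Lemma~\ref{l3}(ii), $\pi(Z)$ has no atoms.

In either case, Lemma~\ref{l3}(i) shows that the first quantity in \eqref{eq:same} converges in distribution to $\pi(Z)$, and that the second converges to it conditionally. The limiting distribution function is continuous. By monotonicity, convergence on finite grids then gives uniform convergence of both distribution functions, the conditional one in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
As above, $\pr(I^*=1)\to1$, so the uncentred statistic satisfies
\[
nU^*_\tau=K(\theta_0)(Z_{n1}+Z^*_{n1})(Z_{n2}+Z^*_{n2})+o_P(1).
\]
Conditioning on the data in the characteristic function and using Lemma~\ref{l3}(i), we see that $Z_n+Z_n^*$ tends in distribution to $\mathcal N(0,2\Sigma)$. The unconditional limit of $nU^*_\tau$ is therefore the law of $2K(\theta_0)Z_1Z_2$. Taking expectations in the conclusion of Theorem~\ref{t3} would instead give the law of $K(\theta_0)Z_1Z_2$. These laws have different variances.
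\end{proof}

\section{Two-Stage Estimation}\label{app:ifm}

The definition of $\wh\theta$ entered only through Lemma~\ref{l2}. We prove that lemma for the two-stage estimator, under the same Condition~\ref{c3}. Let $m_\xi$ be the sum of the three marginal log densities, and $N_\xi$ the vector of normal scores computed under $\xi$. Then
\begin{equation}\label{eq:split}
\ell_{(\rho,\xi)}=m_\xi-\tfrac12\log\det R-\tfrac12N_\xi\T(R^{-1}-\mathrm I)N_\xi .
\end{equation}

\begin{lemma}\label{l4}
The criterion $m_\xi$ satisfies Condition~\ref{c3} at $\xi_0$, with a positive definite matrix $V_m$.
\end{lemma}

\begin{proof}
The determinant of $R=(r_{jk})$ and its six cofactors $1-r_{jk}^2$ and $r_{jl}r_{kl}-r_{jk}$ have distinct leading monomials. So the constant $1$ and the six entries of $R^{-1}$ are linearly independent functions on every neighbourhood of $\rho_0$. Evaluate \eqref{eq:split} at seven suitable points $\rho_i$ near $\rho_0$ and solve. This expresses $m_\xi$ and each $N_{\xi,j}N_{\xi,k}$ as fixed affine functions of the $\ell_{(\rho_i,\xi)}$, so they inherit parts (i) and (ii) of the condition.

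Write $N=N_{\xi_0}$. Under $P$ we have $\E(N_k\mid N_j,X)=r_{jk}N_j$ and, for $k\ne j$, $\E(N_k^2\mid N_j,X)\ge1-r_{jk}^2>0$. Varying only the parameters of margin $j$ shows that $N_k\sup|\nabla N_{\xi,j}|\in L^2(P)$, where the supremum is over $\xi$ near $\xi_0$. That supremum is a function of $(N_j,X)$, so it too lies in $L^2(P)$. Thus $D=N_{\xi_0+t}-N=\dot Nt+o(|t|)$ in $L^2(P)$, where $\dot N$ is the derivative of $N_\xi$ at $\xi_0$.

Put $J=R_0^{-1}-\mathrm I$. Each $D_j$ is a function of $(N_j,X)$, so $P(D\T JN)=\sum_j(JR_0)_{jj}P(D_jN_j)$. This is zero, because $JR_0=\mathrm I-R_0$ has zero diagonal. Now \eqref{eq:split} gives
\[
P(m_{\xi_0+t}-m_{\xi_0})=P(\ell_{(\rho_0,\xi_0+t)}-\ell_{\theta_0})+\tfrac12P(D\T JD)=-\tfrac12t\T V_mt+o(|t|^2),
\]
where $V_m=V_{\xi\xi}-P(\dot N\T J\dot N)$.

The left side is minus the sum of the three marginal Kullback--Leibler divergences, averaged over $X$. So $V_m$ is positive semidefinite. Suppose $t\T V_mt=0$. At $\xi=\xi_0+\epsilon t$ these divergences are $o(\epsilon^2)$. Pinsker's inequality bounds the squared uniform distance between two distribution functions by half their divergence, whence $P\{\Phi(N_{\xi,j})-\Phi(N_j)\}^2=o(\epsilon^2)$. Fatou's lemma gives $\dot Nt=0$ almost surely. Then $t\T V_{\xi\xi}t=0$, so $t=0$.
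\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2} for the two-stage estimator]
Under $P_n$ the two stages, restricted to a neighbourhood of $\theta_0$, return $\theta_n$ by Jensen's inequality. So the three pairs can again be treated together. Write $u_n=n^{1/2}(\vartheta_n-\theta_0)=(u_{n\rho},u_{n\xi})$. By Lemma~\ref{l4}, the earlier proof applies to $m_\xi$ and gives
\[
u_{n\xi}=\nu_n\psi_\xi+o_P(1),\qquad \psi_\xi=V_m^{-1}\nabla m_{\xi_0}.
\]
For the two empirical measures, the second-stage criterion at $\vartheta_n$ is at least its value at $\rho_0$ with the same fitted margins. That value tends in probability to $P\ell_{\theta_0}$, so uniform convergence gives $\vartheta_n=\theta_0+o_P(1)$. Finally, compare $u_n$ in \eqref{eq:quad} with $(v_n,u_{n\xi})$, where $v_n=V_{\rho\rho}^{-1}(\nu_n\dot\ell_\rho-V_{\rho\xi}u_{n\xi})=O_P(1)$. Completing the square as before gives $u_{n\rho}=v_n+o_P(1)$. The lemma follows with $\psi_\rho=V_{\rho\rho}^{-1}(\dot\ell_\rho-V_{\rho\xi}\psi_\xi)$.
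\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}\textsc{Arcones, M. A. \& Gin\'e, E.} (1992). On the bootstrap of M-estimators and other statistical functionals. In \emph{Exploring the Limits of Bootstrap}, Ed.\ R. LePage \& L. Billard. New York: Wiley.

\textsc{Bickel, P. J. \& Freedman, D. A.} (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} \textbf{9}, 1196--1217.

\textsc{Chen, C., He, Y., Wang, H. J., Xu, G. \& Song, P. X.-K.} (2024). Quantile mediation analytics. arXiv:2412.15401.

\textsc{Cheng, G. \& Huang, J. Z.} (2010). Bootstrap consistency for general semiparametric M-estimation. \emph{Ann. Statist.} \textbf{38}, 2884--2915.

\textsc{Hao, W., Chen, C. \& Song, P. X.-K.} (2023). A class of directed acyclic graphs with mixed data types in mediation analysis. Preprint.

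\textsc{He, Y., Song, P. X.-K. \& Xu, G.} (2024). Adaptive bootstrap tests for composite null hypotheses in the mediation pathway analysis. \emph{J. R. Statist. Soc.} B \textbf{86}, 411--434. arXiv:2310.11630.

\textsc{Imai, K., Keele, L. \& Yamamoto, T.} (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statist. Sci.} \textbf{25}, 51--71.

\textsc{Joe, H.} (2005). Asymptotic efficiency of the two-stage estimation method for copula-based models. \emph{J. Mult. Anal.} \textbf{94}, 401--419.

\textsc{Kato, K.} (2011). A note on moment convergence of bootstrap M-estimators. \emph{Statist. Decisions} \textbf{28}, 51--61.

\textsc{McKeague, I. W. \& Qian, M.} (2015). An adaptive resampling test for detecting the presence of significant predictors. \emph{J. Am. Statist. Assoc.} \textbf{110}, 1422--1433.

\textsc{Pollard, D.} (1985). New ways to prove central limit theorems. \emph{Economet. Theory} \textbf{1}, 295--313.

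\textsc{van der Vaart, A. W.} (1998). \emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.

\endgroup
\end{document}
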